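# Order-Driven and Timing-Independent Learning of Recursive Languages

Claude

*Autonomous unpublished manuscript*

**Key words:** Algorithmic Learning Theory, Indexed Families, Monotonic Learning, Memory Bounds

## Abstract

Lange and Zeugmann showed that an exact or class-preserving monotonic learner of an indexed family cannot, in general, work from the range and the length of its input alone. We ask whether the missing information is the *order* of the data. A learner is *order-driven* if its output depends only on the list of strings seen, in order of first appearance. It is *timing-independent* if it may also use the length of its input.

We obtain three results, each for exact and for class-preserving learning. First, a monotonically learnable family has an order-driven monotonic learner if and only if it has a set-driven learner, monotonic or not. Second, order and length together do not suffice: a monotonic learner has to remember *where the repetitions occurred*. We determine the exact amount of memory needed. After $n$ distinct strings, with their order and the input length supplied for free, $h(n)$ states are always sufficient and sometimes necessary, where $h(1)=1$ and $h(n)=1+\max_m h(m)h(n-m)$. This is about $0.588\,n$ bits. Third, if only range and length are supplied, the exact number of states is given by $g(1)=1$ and $g(n)=1+\max_m\binom nm g(m)g(n-m)$. It exceeds the number $n!$ of orders by a factor $\Theta(\rho^n)$, where $\rho\approx1.2304$.

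## 1. Introduction

In Gold's [7] model of language acquisition, an *inductive inference machine* (abbr. IIM) reads a *text*, i.e., an infinite listing of the strings of an unknown language, and has to stabilize on a grammar for it. An initial segment of a text tells the learner which strings have been seen and how much time has passed. It also tells in which order the strings first appeared, and how long the source lingered on old strings before presenting each new one. We call this last piece of information the *timing*. Only the set of strings says anything about the language, and so one would like to know which of the other pieces can be discarded.

*Set-driven* IIMs use the range of their input only, and *rearrangement-independent* IIMs use its range and length. For learning in the limit, Schäfer-Richter [20] and Fulk [6] proved that the first demand is restrictive and the second is not. Lange and Zeugmann [14] examined both demands for *indexed families* of uniformly recursive languages (cf. Angluin [2] and the survey [15]). They did so under the monotonicity constraints of Jantke [9] and Wiehagen [22], and for exact, class-preserving and class-comprising hypothesis spaces.

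Rearrangement-independence turned out to be harmless with one exception, namely exact and class-preserving *monotonic* learning. Here the learner must never withdraw a string of the target language that it has once conjectured. The learner witnessing the exception remembers which of two strings came first. This suggests that order is exactly what a rearrangement-independent learner lacks. We therefore ask whether a monotonic learner can forget the timing once it is given the order and the length and, if it cannot, how much it has to keep.

To our knowledge this question has not been considered. Berger et al. [3] mapped restrictions on data access for indexed families with freely chosen hypothesis spaces. Doskoč and Kötzing [5] separated rearrangement-independent from unrestricted monotonic learning of recursively enumerable languages, even under semantic convergence. These works compare range, range and length, and full information, and their results are qualitative. Quantitative memory bounds have been studied for learners that may lose the data themselves (cf. Kinber and Stephan [10], Carlucci et al. [4], and, for language generation, Kleinberg et al. [11]). For such learners repetitions matter because they bring back forgotten strings (cf. Jain et al. [8]). Our learners forget no string.

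We first characterize the families for which order alone suffices. Then we show that in general even order and length do not suffice, although the memory required for the timing can be bounded in the number $n$ of distinct strings. For $n=1,2,3,\dots$ the optimal number of states is $1,2,3,5,7,11,16,26,\dots$. If the order has to be remembered too, it is $1,3,10,55,301,2476,\dots$. The upper bounds hold for every monotonically learnable family, without changing its hypothesis space. The lower bounds hold for one family of finite languages, simultaneously for all $n$ and all class-preserving hypothesis spaces. In these terms, the separation in [14] says that a single state is not enough when range and length are supplied.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. We fix an acceptable programming system $(\varphi_k)_{k\in\mathbb N}$ with complexity measure $(\Phi_k)_{k\in\mathbb N}$ and put $K=\{k\mid\varphi_k(k)\downarrow\}$. The symbol $\subset$ denotes proper inclusion, and $\#$ denotes incomparability. Strings over a fixed finite alphabet are ordered by length and then lexicographically. For a finite set $D$ of strings, $\delta_D$ lists $D$ in this order.

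A finite sequence $\sigma$ of strings has range $\sigma^+$ and length $|\sigma|$. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$. As in [14], $rf(\sigma)$ results from $\sigma$ by deleting all but the first occurrence of each string. A ***text*** for $L$ is an infinite sequence $t$ with range $L$, and $t_x$ is its prefix of length $x+1$.

An ***indexed family*** is a sequence $\mathcal L=(L_j)_{j\in\mathbb N}$ of nonempty languages with uniformly decidable membership. The set of its languages is $range(\mathcal L)$. By $seq(\mathcal L)$ we denote the set of nonempty prefixes of texts for these languages.

A ***hypothesis space*** is a sequence $\mathcal G=(G_j)_{j\in\mathbb N}$ of grammars with uniformly decidable membership. It is ***class-comprising*** if it describes all languages in $range(\mathcal L)$, and ***class-preserving*** if it describes these and no others. Learning with respect to $\mathcal L$ itself is called ***exact***.

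On every $\sigma\in seq(\mathcal L)$ an IIM $M$ either outputs a number or outputs nothing, and then requests the next string. We call this its ***reaction*** to $\sigma$. By $M(\sigma)$ we denote the last number output while reading $\sigma$, and we set $M[\sigma]=L(G_{M(\sigma)})$. If there has been no output, then $M[\sigma]=\emptyset$, and the instruction "output $M(\sigma)$" means "output nothing."

**Definition 1. (Gold [7])** *An IIM $M$ **learns** $\mathcal L$ with respect to $\mathcal G$ iff for every $L\in range(\mathcal L)$ and every text $t$ for $L$ there is a $j$ with $L(G_j)=L$ and $M(t_x)=j$ for almost all $x$.*

**Definition 2. (Wiehagen [22])** *$M$ learns $\mathcal L$ **monotonically** iff it learns $\mathcal L$ and*
$$M[\sigma]\cap L\subseteq M[\tau]\quad\text{whenever } L\in range(\mathcal L),\ \sigma\sqsubseteq\tau,\ \tau^+\subseteq L. \tag{M}$$

The resulting learning types for class-preserving spaces are $LIM$ and $MON$. The prefixes $E$ and $C$ indicate exact and class-comprising learning. The strong-monotonic and weak-monotonic types $SMON$ and $WMON$ (cf. [14]) are mentioned for comparison only.

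The first two notions in the next definition go back to Wexler and Culicover [21] and Schäfer-Richter [20].

**Definition 3.** *An IIM is said to be*

(A) ***set-driven***,

(B) ***rearrangement-independent***,

(C) ***order-driven***,

(D) ***timing-independent***

*iff its reaction to $\sigma\in seq(\mathcal L)$ depends only on* (A) $\sigma^+$, (B) $\sigma^+$ *and* $|\sigma|$, (C) $rf(\sigma)$, (D) $rf(\sigma)$ *and* $|\sigma|$, *respectively.*

We indicate these demands by the prefixes $s$-, $r$-, $o$- and $t$-. One might impose them on the last hypothesis instead of the reaction. An IIM meeting that version meets ours if it repeats its last hypothesis in every step. Hence our negative results hold under both readings.

To measure how far an IIM is from satisfying (B) or (D), we count its states in the manner of Nerode [18].

**Definition 4.** *Sequences $\sigma,\tau\in seq(\mathcal L)$ with $\sigma^+=\tau^+$ are **$M$-equivalent** iff $M$ reacts in the same way to $\sigma\omega$ and $\tau\omega$ for every possibly empty $\omega$ with $\sigma\omega\in seq(\mathcal L)$.*

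*The **order width** $ow_M(n)$ is the supremum of the number of pairwise inequivalent sequences having a common length and a common range of size $n$. The **timing width** $tw_M(n)$ is defined likewise, except that the sequences must also have a common value of $rf$.*

Thus $M$ is rearrangement-independent iff $ow_M(n)\le1$ for all $n$, and timing-independent iff $tw_M(n)\le 1$ for all $n$. Since the length is unbounded, both widths may be infinite.

We recall the known results. The equalities for $CSMON$ and $CMON$ are reported in [14] as due to Stephan.

**Proposition 1. (Lange and Zeugmann [14])**

(1) *$r\text{-}CMON=CMON$, and $r\text{-}\lambda ID=\lambda ID$ for $ID\in\{SMON,WMON,LIM\}$ and $\lambda\in\{E,\varepsilon,C\}$.*

(2) $r\text{-}EMON\setminus s\text{-}LIM\neq\emptyset$.

(3) $EMON\setminus r\text{-}MON\ne\emptyset$.

We also need the familiar fact that class-preserving monotonic learners do not overgeneralize (cf. [13]).

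**Proposition 2.** *Let $M$ learn $\mathcal L$ monotonically with respect to a class-preserving space. If $L\in range(\mathcal L)$ and $\sigma^+\subseteq L\subseteq M[\sigma]$, then $M[\sigma]=L$.*

*Proof.* Extend $\sigma$ by strings of $L$ to some $\tau$ with $M[\tau]=L$. The language $M[\sigma]$ belongs to $range(\mathcal L)$ and contains $\tau^+$. Applying (M) to it gives $M[\sigma]\subseteq L$. □

Finally, a ***chain*** is a finite sequence $c=(D_1,\dots,D_k)$ of nonempty finite sets with $D_1\subset\dots\subset D_k$. We put $top(c)=D_k$ and $c^-=(D_1,\dots,D_{k-1})$. The empty chain has top $\emptyset$. Appending $D$ to $c$ gives $cD$.

## 3. Learning with Order-Driven IIMs

In this section we determine when a monotonic learner can ignore repetitions altogether. We use the standard technique of running a given learner on a modified text (cf. Fulk [6], Kötzing and Palenta [12]). The obstacle is that one does not know how long to wait for a consistent guess on a finite set.

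Call a recursive language $E$ a ***test*** for a nonempty finite set $D$ if
$$D\in range(\mathcal L)\iff E=D.$$
A test removes the obstacle.

**Lemma 1.** *Let $M$ learn $\mathcal L$ monotonically with respect to a class-preserving space. Suppose we are given a nonempty finite subset $D$ of a language of $\mathcal L$, a decision procedure for a test $E$ for $D$, and a sequence $\tau$ with $\tau^+\subseteq D$. Then we can compute an extension $ext(\tau,D)$ of $\tau$ with range $D$ such that $M[ext(\tau,D)]=D$ if $D\in range(\mathcal L)$.*

*Proof.* Return $\tau\delta_D^{\,x}$ for the least $x\ge1$ such that $D\subseteq M[\tau\delta_D^{\,x}]$ or $E$ and $D$ differ on the $x$th string. If $D\notin range(\mathcal L)$, the second condition holds for some $x$. Otherwise it never holds, but the first one does for some $x$, since $\tau\delta_D\delta_D\cdots$ is a text for $D$. Proposition 2 then gives $M[\tau\delta_D^{\,x}]=D$. □

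**Theorem 1.** *Let $\mathcal L$ be monotonically learnable with respect to a class-preserving space $\mathcal G$. Some order-driven IIM learns $\mathcal L$ monotonically with respect to $\mathcal G$ if and only if $\mathcal L\in s\text{-}LIM$. In particular,*

(1) $o\text{-}EMON=EMON\cap s\text{-}LIM$,

(2) $o\text{-}MON=MON\cap s\text{-}LIM$.

*Proof.* Necessity. Let $N$ be an order-driven monotonic learner for $\mathcal L$ with respect to $\mathcal G$. We define a set-driven IIM.

**IIM $S$:** "On input $\sigma$, let $D=\sigma^+$. Output $N(\pi)$ for the shortest $\pi\sqsubseteq\delta_D$ with $D\subseteq N[\pi]$. If there is none, output $0$."

Let $L\in range(\mathcal L)$. If $L$ is finite, then $N[\delta_L]=L$, because repetitions following $\delta_L$ do not change the last hypothesis of $N$. So for $D=L$ a prefix $\pi$ is found, and $N[\pi]=L$ by Proposition 2.

If $L$ is infinite, let $\pi^*$ be the shortest prefix of its increasing listing with $N[\pi^*]=L$. By Proposition 2, $L\setminus N[\pi]\ne\emptyset$ for each shorter prefix $\pi$. Once $D$ contains the range of $\pi^*$ and a string from each of these differences, $S$ outputs $N(\pi^*)$. Hence $S$ learns $\mathcal L$.

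Sufficiency. Let $M$ learn $\mathcal L$ monotonically with respect to $\mathcal G$, and let $S$ witness $\mathcal L\in s\text{-}LIM$. If $D\in range(\mathcal L)$ is finite, then $S[\delta_D]=D$ by set-drivenness. The converse holds since the space of $S$ is class-preserving. So $S[\delta_D]$ is a test for $D$, and we use it in Lemma 1.

**IIM $N$:** "Keep a sequence $\tau$, initially empty. On input $\sigma$, if $\tau^+\ne\sigma^+$, replace $\tau$ by $ext(\tau,\sigma^+)$. Output $M(\tau)$."

Clearly, $N$ is order-driven. On a text for $L\in range(\mathcal L)$ the sequence $\tau$ is only ever extended, and its range stays within $L$. Therefore $N$ inherits (M) from $M$. If $L$ is finite, then $\tau$ becomes constant with $M[\tau]=L$. If $L$ is infinite, the values of $\tau$ are longer and longer prefixes of one text for $L$, and $M$ converges correctly on that text. □

The sufficiency part uses only that tests can be computed. If $\mathcal L$ contains no finite language, then $\emptyset$ is a test for every $D$. Any need for timing must therefore come from finite languages.

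## 4. Learning with Timing-Independent IIMs

We now show that timing-independence restricts monotonic learning, and we determine by how much. Put $h(1)=g(1)=1$ and, for $n\ge2$,
$$h(n)=1+\max_{0<m<n}h(m)\,h(n-m),\qquad g(n)=1+\max_{0<m<n}\binom nm g(m)\,g(n-m).$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $h(n)$ | 1 | 2 | 3 | 5 | 7 | 11 | 16 | 26 |
| $g(n)$ | 1 | 3 | 10 | 55 | 301 | 2476 | 19251 | 211751 |

These numbers enter through a counting problem. Let $a=(a_1,\dots,a_{n-1})$ have entries in $\mathbb N\cup\{\infty\}$, and let $S\subseteq\{1,\dots,n-1\}$. The ***neighbors*** of a position $j\notin S$ are the greatest element of $S$ below $j$ and the least element of $S$ above $j$, as far as they exist.

We call $S$ ***admissible*** for $a$ if $a_j>a_i$ for every position $j\notin S$ and every neighbor $i$ of $j$. It is ***strongly admissible*** if, in addition, $a_j>a_i$ whenever $j\notin S$, $i\in S$ and $i<j$. The ***weight*** of $S$ is
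$$\mu_n(S)=\frac{n!}{b_1!\cdots b_k!},$$
where $b_1,\dots,b_k$ are the differences of consecutive elements of $S\cup\{0,n\}$. It is the number of chains of subsets of an $n$-element set whose set of sizes is $S$.

**Lemma 2.** *Let $n\geq 1$.*

(1) *For every $a$ there are at most $h(n)$ admissible sets, and their total weight is at most $g(n)$.*

(2) *For some arrangement $a$ of $2,\dots,n$ there are $h(n)$ strongly admissible sets. For some arrangement their total weight is $g(n)$.*

*Proof.* We use induction on $n$. For $n=1$ there is only the empty set, of weight $1$. Let $n\ge2$. A set $S$ containing $m$ is uniquely of the form $S_1\cup\{m\}\cup(m+S_2)$ with $S_1\subseteq\{1,\dots,m-1\}$ and $S_2\subseteq\{1,\dots,n-m-1\}$. Then
$$\mu_n(S)=\binom nm\mu_m(S_1)\,\mu_{n-m}(S_2).$$

For (1), choose $m$ with $a_m$ minimal. Every nonempty admissible $S$ contains $m$, since otherwise $m$ would have a neighbor with a smaller entry. Moreover, $S_1$ and $S_2$ are admissible for the parts of $a$ to the left and to the right of $m$. The empty set contributes $1$ to the number and to the weight. Both bounds follow.

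For (2), let $m$ attain the maximum in the relevant recurrence. Put the smallest value at position $m$, the next $m-1$ values to its left, and the remaining values to its right. On each side use the relative order given by the induction hypothesis. Then $\emptyset$ is strongly admissible, and so is $S_1\cup\{m\}\cup(m+S_2)$ whenever $S_1$ and $S_2$ are strongly admissible for their sides. Thus the bound in (1) is attained. □

We continue with the upper bounds. The idea is to assign to each finite set a time from which on it is used, independently of the text. The states that can occur then correspond to admissible sets.

**Theorem 2.** *Let $\mathcal L$ be monotonically learnable with respect to a class-preserving space $\mathcal G$. Then there are IIMs $N_1$ and $N_2$ that learn $\mathcal L$ monotonically with respect to $\mathcal G$ and satisfy, for all $n\ge 1$,*

(1) $tw_{N_1}(n)\le h(n)$,

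(2) $ow_{N_2}(n)\le g(n)$.

*Proof.* Let $M$ be the given learner. For a nonempty finite subset $D$ of a language of $\mathcal L$ define
$$\alpha(D)=\min\{\ell\mid \text{there is a }\sigma\text{ with }\sigma^+=D,\ |\sigma|\le2\ell,\ D\subseteq M[\sigma]\},$$
where $\min\emptyset=\infty$. For such $D$ we can decide whether $\alpha(D)\le\ell$.

If $\alpha(D)<\infty$, we can find the first $\sigma$, in a fixed effective enumeration, with $\sigma^+=D\subseteq M[\sigma]$. Since $\mathcal G$ is class-preserving, Proposition 2 shows that $M[\sigma]$ is a test for $D$. We use this test in Lemma 1. To every chain $c$ of sets with finite $\alpha$-value we thus assign a sequence $\tau_c$. It is empty for the empty chain, and $\tau_{cD}=ext(\tau_c,D)$.

Let $\mathcal P_1(\sigma)$ consist of the ranges of the nonempty prefixes of $\sigma$, and let $\mathcal P_2(\sigma)$ consist of all nonempty subsets of $\sigma^+$. Thus $\mathcal P_1(\sigma)$ carries the same information as $rf(\sigma)$, and $\mathcal P_2(\sigma)$ the same as $\sigma^+$. For $i=1,2$ and $\pi\sqsubseteq\sigma$ we have
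$$\mathcal P_i(\pi)=\{F\in\mathcal P_i(\sigma)\mid F\subseteq\pi^+\}.\tag{P}$$

**IIM $N_i$:** "Keep a chain $c$, initially empty. On input $\sigma$ execute (A) and then (B).

(A) As long as there is an $F\in\mathcal P_i(\sigma)$ with $top(c)\subset F$ and $\alpha(F)\le|\sigma|$, append to $c$ an inclusion-minimal such $F$, chosen by a fixed rule.

(B) Output $M(\tau_c)$."

Let $c(\sigma)$ be the chain after processing $\sigma$. Note that
$$top(c(\sigma))=\sigma^+\iff\alpha(\sigma^+)\le|\sigma|.\tag{T}$$

*Claim 1.* $N_i$ learns $\mathcal L$ monotonically.

Let $t$ be a text for $L\in range(\mathcal L)$. The sequences $\tau_{c(t_x)}$ extend one another and have ranges within $L$. So (M) is inherited from $M$.

If $L$ is finite, then $\alpha(L)<\infty$. By (T), the chain becomes constant with top $L$. By Lemma 1, the hypothesis is then correct.

If $L$ is infinite, choose $\sigma_0$ with $\sigma_0^+\subseteq L=M[\sigma_0]$. For every finite $D$ with $\sigma_0^+\subseteq D\subseteq L$, (M) yields $D\subseteq M[\sigma_0\delta_D]$. Hence $\alpha(D)\le\max\{|\sigma_0|,|D|\}$. By (T), $top(c(t_x))=t_x^+$ for almost all $x$. Thus the $\tau_{c(t_x)}$ are longer and longer prefixes of one text for $L$, and $N_i$ converges correctly. This proves Claim 1.

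Now fix a length $\ell$ and a value $\mathcal P$ of $\mathcal P_i$. Let $D$ be the largest set in $\mathcal P$, and let $n=|D|$. Consider the inputs $\sigma$ with $|\sigma|=\ell$ and $\mathcal P_i(\sigma)=\mathcal P$. Two of them with the same chain are $N_i$-equivalent, since they lead to the same chains under every common continuation. It therefore suffices to count the chains.

Let $c^\circ(\sigma)$ be $c(\sigma)$ with $D$ deleted if it is present. By (T), its presence depends on $D$ and $\ell$ only. So $c^\circ(\sigma)$ determines $c(\sigma)$. Let $\mathcal C$ be the set of all these $c^\circ(\sigma)$, and let $S(c)$ be the set of sizes of the members of $c$.

*Claim 2.* Let $F_1\subset\dots\subset F_n=D$ be sets in $\mathcal P$ among which all members of $c^\circ(\sigma)$ occur. Then $S(c^\circ(\sigma))$ is admissible for $(\alpha(F_1),\dots,\alpha(F_{n-1}))$.

Write $c(\sigma)=(D_1,\dots,D_k)$ and $D_0=\emptyset$. Let $j<n$ be such that $F_j$ is not a member. We distinguish two cases.

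*Case 1.* $D_{y-1}\subset F_j\subset D_y$ for some $y\le k$.

Let $\pi\sqsubseteq\sigma$ be the input on which $D_y$ was appended. By (P), $F_j\in\mathcal P_i(\pi)$. The minimality of $D_y$ gives $\alpha(F_j)>|\pi|$, whereas $\alpha(D_1),\dots,\alpha(D_y)\le|\pi|$.

*Case 2.* $D_k\subset F_j$.

Since (A) has terminated on $\sigma$, we have $\alpha(F_j)>\ell$, whereas $\alpha(D_1),\dots,\alpha(D_k)\le\ell$.

In both cases the entry at $j$ exceeds the entries at its neighbors. This proves Claim 2.

For $i=1$, the family $\mathcal P$ is itself a chain $F_1\subset\dots\subset F_n$, and $c\in\mathcal C$ is determined by $S(c)$. Claim 2 and Lemma 2 give $|\mathcal C|\le h(n)$.

For $i=2$ we average over maximal chains, as in Lubell's [16] proof of Sperner's theorem. There are $n!$ chains $\mathcal F=(F_1,\dots,F_n)$ with top $D$. Each $c\in\mathcal C$ is contained in exactly $n!/\mu_n(S(c))$ of them. Hence, by Claim 2 and Lemma 2,
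$$|\mathcal C|=\frac1{n!}\sum_{\mathcal F}\ \sum_{c\in\mathcal C,\ c\text{ contained in }\mathcal F}\mu_n(S(c))\ \le\ g(n).\qquad\square$$

The next theorem shows that not a single state can be saved, even if the hypothesis space may be changed and the frequency of every string is supplied as well.

**Theorem 3.** *There is an indexed family $\mathcal L\in EMON$ of finite languages with the following property. Every IIM $M$ that learns $\mathcal L$ monotonically with respect to some class-preserving space satisfies, for all $n\ge1$,*

(1) $tw_M(n)\ge h(n)$,

(2) $ow_M(n)\ge g(n)$.

*In each case the inequivalent inputs can be chosen as permutations of one another on which the last hypotheses of $M$ describe pairwise different languages.*

*Proof.* As in [14, Lemma 5], languages receive additional strings that encode halting times. We add two ingredients. First, finite sets become possible targets in several phases, according to their size. Second, in each phase a *probe* makes the learner certify that its present hypotheses contain nothing belonging to later phases.

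A ***schedule*** is a map $ph\colon\{1,\dots,n+1\}\to\{1,\dots,R\}$, where $n,R\ge1$, with $ph(n)=1$ and $ph(n+1)=R$. The family has one component for each label $\kappa=(ph,k_1,\dots,k_R)$ with $k_1,\dots,k_R\in\mathbb N$.

Fix a label. Put $T_0=0$ and $T_s=T_{s-1}+\Phi_{k_s}(k_s)+1$ for $1\le s\le R$, where an undefined value counts as $\infty$. We say that phase $s$ ***begins*** if $T_{s-1}<\infty$, and that it ***ends*** if $T_s<\infty$. The predicate "$T_s=y$" is decidable.

The component uses *points* $v_1,\dots,v_{n+1}$, *probes* $p_1,\dots,p_R$, and a string $q$. Let $B$ be the set of all these strings. Put $X=\{v_1,\dots,v_n\}$ and $Y=X\cup\{v_{n+1}\}$. The ***base sets*** are $Y$ and the nonempty subsets of $X$. In this proof, $c$ and $d$ range over the nonempty chains of base sets unless stated otherwise. We set $ph(c)=\max\{ph(|D|)\mid D\text{ occurs in }c\}$.

There are further strings that exist only conditionally. If phase $s$ ends, there is a string $z_s$ that encodes $T_s$. If phase $R$ ends, there are for every $c$ a *marker* $m_c$ and a string $z_c$, both encoding $T_R$. Every string also encodes $\kappa$ and its own role in an effectively decodable way. In particular, all strings are distinct and different components are disjoint. Omitting the strings that do not exist, we define
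$$\begin{aligned}
L_c&=top(c)\cup\{m_d\mid d\sqsubseteq c\}\cup\{z_c\}&&\text{if phase }ph(c)\text{ begins},\\
P_s&=Y\cup\{p_s\}\cup\{m_d\mid ph(d)\le s\}\cup\{z_s\}&&\text{if phase }s\text{ begins},\\
Q&=B\cup\{m_d\mid d\text{ arbitrary}\}.
\end{aligned}$$

The index $(\kappa,c,y)$ denotes $L_c$ if $T_{ph(c)-1}=y$, and $Q$ otherwise. The index $(\kappa,s,y)$ denotes $P_s$ if $T_{s-1}=y$, and $Q$ otherwise. Membership is uniformly decidable, and so we obtain an indexed family $\mathcal L$. An index for $Q$ can be computed from $\kappa$. An index for $L_c$ or $P_s$ can be computed whenever the corresponding phase begins.

We call $z_c$, $z_s$ and $q$ ***names***. Each name occurs in exactly one language of $\mathcal L$.

*Claim 1.* $\mathcal L\in EMON$.

**IIM $N$:** "Keep a chain $c$, initially empty. On input $\sigma$, determine the label. Let $D=\sigma^+$, and let $s\le R$ be maximal with $T_{s-1}\le|\sigma|$. Execute the first applicable instruction.

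(1) If $D$ contains a name, output the least index of the kind just described for the language containing it.

(2) If $D=Y\cup\{p_s\}$, output $(\kappa,s,T_{s-1})$.

(3) If $D$ is a base set and $ph(|D|)\le s$, append $D$ to $c$ unless $top(c)=D$. Output $(\kappa,c,T_{ph(c)-1})$.

(4) Output nothing."

Let $L$ be the target. If $L$ contains a name, then $N$ converges correctly by (1). Otherwise, some phase $s$ begins and never ends, and there are no markers. Then either $L=P_s=Y\cup\{p_s\}$, or $L$ is a base set with $ph(|L|)\le s$. In these cases $N$ converges correctly by (2) and (3), respectively.

It remains to check (M) for two hypotheses output one after the other. If the later one comes from (1), it describes $L$, and there is nothing to show. A hypothesis from (1) is followed only by hypotheses from (1). A hypothesis from (2) is followed only by itself or by one from (1).

The remaining changes lead from $L_c$ to some $L_d$ with $d$ properly extending $c$, or to some $P_s$ with $ph(c)\le s$. In both cases at most $z_c$ is withdrawn. But the input then contains a string outside $L_c$. Hence $L\ne L_c$ and $z_c\notin L$. This proves Claim 1.

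Now let $M$ be as in the theorem, and fix a schedule. Call $c=(D_1,\dots,D_k)$ ***forced*** if, with $D_0=\emptyset$,
$$ph(j)>ph((D_1,\dots,D_i))\quad\text{whenever }1\le i\le k\text{ and }|D_{i-1}|<j<|D_i|.$$
Nonempty prefixes of forced chains are forced. Let $\mathcal C$ be the set of forced chains with top $X$. Since $ph(n+1)=R$, the forced chains with top $Y$ are exactly the chains $cY$ with $c\in\mathcal C$.

We say that $\sigma$ ***shows*** $A$ if $M[\sigma]\cap B=A$. This is decidable for sequences over $B$, since $B$ is a finite subset of $Q$. The following procedure tries to construct a sequence $\sigma_c$ for every forced $c$. The empty chain is assigned the empty sequence.

**Procedure $\mathcal A$:** "On input $(k_1,\dots,k_R)$, work in the component with label $(ph,k_1,\dots,k_R)$. For $s=1,\dots,R$ execute Round $s$, consisting of (A1) through (A3).

(A1) Treat the forced $c$ with $ph(c)=s$ and $top(c)\subseteq X$ in order of increasing length. Let $\delta$ list $top(c)$ by increasing subscripts. Search for an $x\ge1$ such that $\sigma_{c^-}\delta^x$ shows $top(c)$. Call this sequence $\sigma_c$.

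(A2) If $s=R$, extend each $\sigma_c$, $c\in\mathcal C$, by points of $X$ to a sequence $\bar\sigma_c$, in such a way that all $\bar\sigma_c$ are permutations of one another. For each $c\in\mathcal C$ search for an $x_c\ge1$ such that $\bar\sigma_c\,v_{n+1}^{x_c}$ shows $Y$. Call this sequence $\sigma_{cY}$.

(A3) Let $\delta$ list $Y\cup\{p_s\}$. For each forced $c$ with $ph(c)=s$, search for an $x\ge1$ such that $\sigma_c\delta^x$ shows $Y\cup\{p_s\}$."

*Claim 2.* $\mathcal A$ terminates on some input with $k_1,\dots,k_R\in K$.

First suppose that phase $s$ begins but never ends, and that the rounds before $s$ terminate. Each set to be shown in Round $s$ then belongs to $range(\mathcal L)$, and the corresponding search runs along a text for it. So Round $s$ terminates, too.

We now prove the following by induction on $s=0,\dots,R$: for all $k_{s+1},\dots,k_R\in\mathbb N$ there are $k_1,\dots,k_s\in K$ such that the first $s$ rounds terminate. For $s=0$ this is trivial. Let $s\ge1$, and fix $k_{s+1},\dots,k_R$. Let $W$ be the set of all $k_s$ for which the first $s$ rounds terminate for some $k_1,\dots,k_{s-1}\in K$. This set is recursively enumerable.

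If $k_s\notin K$, the induction hypothesis provides $k_1,\dots,k_{s-1}\in K$ for which the first $s-1$ rounds terminate. Phase $s$ then begins and never ends, and so $k_s\in W$. Thus $\mathbb N\setminus K\subseteq W$. As $\mathbb N\setminus K$ is not recursively enumerable, $W$ contains an element of $K$. This completes the induction and proves Claim 2.

Fix an input as in Claim 2. In its component all phases end, and so all markers and names exist.

*Claim 3.* $M[\sigma_c]=L_c$ for every forced $c$.

We use induction on the length of $c$. Let $s=ph(c)$. The hypothesis space is class-preserving and $\sigma_c$ shows $top(c)$. Therefore $M[\sigma_c]=L_d$ for some $d$ with $top(d)=top(c)$. For the same reason, the last hypothesis on the extension found in (A3) describes $P_s$.

All these sequences have their range in $Q$, and $Q$ contains all markers of the component. By (M), no marker is ever withdrawn along them. Hence $m_d\in P_s$, i.e., $ph(d)\le s$. If $c^-$ is nonempty, the induction hypothesis likewise gives $m_{c^-}\in L_d$. So in any case $c^-\sqsubseteq d$.

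If $d\ne c$, then $d$ has a member $F$ with $top(c^-)\subset F\subset top(c)$. Since $c$ is forced, $ph(|F|)>s$. This contradicts $ph(d)\le s$ and proves Claim 3.

*Claim 4.* $M[\bar\sigma_c]=L_c$ for all $c\in\mathcal C$, and the $\bar\sigma_c$ are pairwise inequivalent.

By Claim 3 and (M), applied to $L_c$, we have $z_c\in M[\bar\sigma_c]$. Hence $M[\bar\sigma_c]=L_c$.

Suppose that $\bar\sigma_c$ and $\bar\sigma_d$ are $M$-equivalent, where $x_c\le x_d$. Since $M[\sigma_{cY}]=L_{cY}\neq L_c$, the IIM outputs a hypothesis for $L_{cY}$ on $\bar\sigma_cv_{n+1}^y$ for some $y$ with $1\le y\le x_c$. It does the same on $\bar\sigma_dv_{n+1}^y$. Applying (M) to $Q$, we obtain $m_c\in M[\sigma_{dY}]=L_{dY}$. Thus $c\sqsubseteq dY$. As $c$ and $d$ both have top $X$, we get $c=d$. This proves Claim 4.

It remains to choose the schedule. Given an arrangement $a$ of $2,\dots,n$, put $R=n+1$, $ph(j)=a_j$ for $j<n$, $ph(n)=1$ and $ph(n+1)=R$. A chain with top $X$ is then forced iff the sizes of its other members form a strongly admissible set for $a$. So $|\mathcal C|$ is the total weight of these sets. By Lemma 2 it equals $g(n)$ for a suitable $a$. Assertion (2) follows from Claim 4.

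For (1), consider only those $c\in\mathcal C$ whose members have the form $\{v_1,\dots,v_j\}$. There is one for each strongly admissible set, and hence there are $h(n)$ for a suitable $a$. By (A1), all of them satisfy $rf(\bar\sigma_c)=(v_1,\dots,v_n)$. So Claim 4 yields (1), as well as the last statement of the theorem. □

An order-driven IIM has order width at most $n!$. The construction with a single phase shows that this is optimal for the families of Theorem 1.

**Corollary 4.** *There is an $\mathcal L'\in o\text{-}EMON$ such that $ow_M(n)\ge n!$ for all $n\ge1$ and every IIM $M$ learning $\mathcal L'$ monotonically with respect to a class-preserving space.*

*Proof.* Let $\mathcal L'$ consist of the components with $R=1$. On these, the IIM of Claim 1 always has $s=1$ and is order-driven. Claims 2 through 4 use only the components of one fixed schedule, and so they apply to $\mathcal L'$. The forced chains with top $X$ are the $n!$ chains that omit no size. □

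**Corollary 5.** *For $\lambda\in\{E,\varepsilon\}$:*

(1) $s\text{-}\lambda MON\subset r\text{-}\lambda MON\subset t\text{-}\lambda MON\subset\lambda MON$,

(2) $s\text{-}\lambda MON\subset o\text{-}\lambda MON\subset t\text{-}\lambda MON$,

(3) $r\text{-}\lambda MON\ \#\ o\text{-}\lambda MON$.

*Proof.* Proposition 1(2) and Theorem 1 give $r\text{-}EMON\setminus o\text{-}MON\ne\emptyset$. Corollary 4 gives $o\text{-}EMON\setminus r\text{-}MON\ne\emptyset$. This proves (3). All inclusions hold by definition, and those involving $r$- or $o$- are proper by (3). Finally, $EMON\setminus t\text{-}MON\ne\emptyset$ by Theorem 3, since $h(2)=2$. □

We finish this section with the growth of the two bounds. The sequence $h$ is entry A091980 of [19]. It and its growth rate are known from de Mier and Noy's [17] work on cycles in outerplanar graphs, and the constant $\theta$ below goes back to Aho and Sloane [1]. We include a short proof of (1) for completeness.

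**Proposition 3.**

(1) *There is a constant $\theta=1.5028\ldots$ with $h(2^k)=\lfloor\theta^{2^k}\rfloor$ for all $k$, and $h(n)=\Theta(\theta^n)$.*

(2) *There is a constant $\rho$ with $1.2303<\rho\le1.2304$ and $e^{-1}n!\,\rho^n\le g(n)\le n!\,\rho^n$ for all $n\ge 1$.*

*Proof.* (1) Let $f(x)=x^2+1$, and let $f^k$ be its $k$th iterate. For $x\ge1$, the numbers $f^k(x)^{1/2^k}$ strictly increase with $k$, while $(f^k(x)+1)^{1/2^k}$ strictly decrease. So $\psi(x)=\lim_kf^k(x)^{1/2^k}$ exists, and $x<\psi(x)<x+1$. The function $\psi$ is nondecreasing and satisfies $\psi(f(x))=\psi(x)^2$. From $f(xy)\le f(x)f(y)$ we get $\psi(xy)\le\psi(x)\psi(y)$.

For positive integers $x,y$ we even have $\psi(1+xy)\le\psi(x)\psi(y)$. If $x=y$, equality holds. Otherwise,
$$f(1+xy)\le(1+xy)^2+(x-y)^2=f(x)f(y),$$
and we apply $\psi$ and take square roots.

Put $\theta=\psi(1)$. Induction gives $h(n)<\psi(h(n))\le\theta^n$. On the other hand, $h(2^k)\ge f^k(1)>\theta^{2^k}-1$. Since $h(m+n)\ge h(m)h(n)$, the binary expansion of $n$ yields $h(n)\ge\theta^n\prod_{k\ge0}(1-\theta^{-2^k})$. The product is positive.

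(2) Put $\gamma(n)=g(n)/n!$ and $\gamma(0)=1$. Then $\gamma(n)\ge1$, and for $n\ge2$,
$$\gamma(n)=\frac1{n!}+\max_{0<m<n}\gamma(m)\gamma(n-m).$$
Let $\rho=\sup_{n\ge1}\gamma(n)^{1/n}$. Then $\rho\ge(55/24)^{1/4}>1.2303$.

Let $u=1.2304$ and $\epsilon=7\cdot10^{-5}$. For $n=1,\dots,6$ the values of $\gamma$ are $1,\frac32,\frac53,\frac{55}{24},\frac{301}{120},\frac{619}{180}$, and they satisfy $\gamma(n)\le(1-\epsilon)u^n$. For $n\ge7$ we have $1/(n!\,u^n)<\epsilon(1-\epsilon)$. So induction gives $\gamma(n)/u^n\le\epsilon(1-\epsilon)+(1-\epsilon)^2=1-\epsilon$. Hence $\rho\le u$.

For the lower bound, put $\rho_k=\max_{1\le m\le k}\gamma(m)^{1/m}$ and $\eta_k=1+1/(k+1)!$. For $n>k$ we have $\gamma(n)\le\eta_k\max_m\gamma(m)\gamma(n-m)$. By induction, $\gamma(n)\le\rho_k^n\eta_k^{n-1}$ for all $n\ge1$, and so $\rho\le\rho_k\eta_k$. Given $n\ge 1$, choose $m$ with $1\le m\le n$ and $\gamma(m)=\rho_n^m$. Then
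$$\frac{\gamma(n)}{\rho^n}\ \ge\ \frac{\gamma(m)}{\rho^m}\cdot\frac{\gamma(n-m)}{\rho^{n-m}}\ \ge\ e^{-n/(n+1)!}\,\frac{\gamma(n-m)}{\rho^{n-m}}.$$
Iterating this and using $\sum_{n\ge1}n/(n+1)!=1$, we obtain $\gamma(n)\ge\rho^n/e$. □

## 5. Summary

We have asked whether the order of the data is all that a monotonic learner needs beyond their range and number. For exact and class-preserving learning it is not. The following table gives the optimal worst-case number of states after $n$ distinct strings. Its first row restates Proposition 1(1). The second row follows from Theorem 1 and Corollary 4, and the third from Theorems 2 and 3.

| | order and length supplied | range and length supplied |
|---|---|---|
| $\lambda SMON$, $\lambda WMON$, $\lambda LIM$, $CMON$ | $1$ | $1$ |
| $EMON\cap s\text{-}LIM$, $MON\cap s\text{-}LIM$ | $1$ | $n!$ |
| $EMON$, $MON$ | $h(n)=\Theta(\theta^n)$ | $g(n)=\Theta(n!\,\rho^n)$ |

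Thus, the timing costs $n\log_2\theta+O(1)\approx0.588\,n$ bits when the order is known. Order and timing together cost $\log_2n!+n\log_2\rho+O(1)$ bits, which is about $0.299\,n$ more than the order alone.

The proofs suggest the following explanation. If a text dwells long enough on a finite set that may be the target, the learner has to conjecture that set. In a class-preserving space the grammar it chooses may later turn out to generate further strings, and monotonicity binds the learner to them. If the text moves on quickly, no such commitment arises. So the learner must remember which commitments it has made. On the other hand, it can postpone them according to a timetable common to all texts. Then only $h(n)$ of the $2^{n-1}$ conceivable patterns occur.

Some problems remain open. Theorem 2 uses two machines, and we do not know whether one IIM can always attain both bounds. It would also be desirable to characterize $t\text{-}MON$ in the way Theorem 1 characterizes $o\text{-}MON$. Finally, our upper bounds rely on uniformly decidable, class-preserving hypotheses. We do not know the optimal timing width in the recursively enumerable setting of [5].

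## 6. References

[1] A.V. Aho and N.J.A. Sloane, Some doubly exponential sequences, *Fibonacci Quarterly* **11** (1973), 429–437.

[2] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980), 117–135.

[3] J. Berger, M. Böther, V. Doskoč, J. Gadea Harder, N. Klodt, T. Kötzing, W. Lötzsch, J. Peters, L. Schiller, L. Seifert, A. Wells and S. Wietheger, Maps for learning indexable classes, arXiv:2010.09460, 2020.

[4] L. Carlucci, J. Case, S. Jain and F. Stephan, Results on memory-limited U-shaped learning, *Information and Computation* **205** (2007), 1551–1573.

[5] V. Doskoč and T. Kötzing, Mapping monotonic restrictions in inductive inference, arXiv:2010.09464, 2020.

[6] M. Fulk, Prudence and other conditions on formal language learning, *Information and Computation* **85** (1990), 1–11.

[7] E.M. Gold, Language identification in the limit, *Information and Control* **10** (1967), 447–474.

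[8] S. Jain, T. Kötzing, J. Ma and F. Stephan, On the role of update constraints and text-types in iterative learning, Technical Report TRA7/14, School of Computing, National University of Singapore, 2014.

[9] K.P. Jantke, Monotonic and non-monotonic inductive inference, *New Generation Computing* **8** (1991), 349–360.

[10] E. Kinber and F. Stephan, Language learning from texts: mindchanges, limited memory, and monotonicity, *Information and Computation* **123** (1995), 224–241.

[11] J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas, On language generation in the limit with bounded memory, arXiv:2605.30324, 2026.

[12] T. Kötzing and R. Palenta, A map of update constraints in inductive inference, arXiv:1404.7527, 2014.

[13] S. Lange and T. Zeugmann, Monotonic versus non-monotonic language learning, *Proc. 2nd International Workshop on Nonmonotonic and Inductive Logic*, Lecture Notes in Artificial Intelligence 659, Springer-Verlag, 1993, pp. 254–269.

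[14] S. Lange and T. Zeugmann, Set-driven and rearrangement-independent learning of recursive languages, *Mathematical Systems Theory* **29** (1996), 599–634.

[15] S. Lange, T. Zeugmann and S. Zilles, Learning indexed families of recursive languages from positive data: a survey, *Theoretical Computer Science* **397** (2008), 194–232.

[16] D. Lubell, A short proof of Sperner's lemma, *Journal of Combinatorial Theory* **1** (1966), 299.

[17] A. de Mier and M. Noy, On the maximum number of cycles in outerplanar and series-parallel graphs, *Graphs and Combinatorics* **28** (2012), 265–275.

[18] A. Nerode, Linear automaton transformations, *Proceedings of the American Mathematical Society* **9** (1958), 541–544.

[19] OEIS Foundation, *The On-Line Encyclopedia of Integer Sequences*, entry A091980.

[20] G. Schäfer-Richter, Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien, Dissertation, RWTH Aachen, 1984.

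[21] K. Wexler and P. Culicover, *Formal Principles of Language Acquisition*, MIT Press, Cambridge, Mass., 1980.

[22] R. Wiehagen, A thesis in inductive inference, *Proc. First International Workshop on Nonmonotonic and Inductive Logic*, Lecture Notes in Artificial Intelligence 543, Springer-Verlag, 1991, pp. 184–207.
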